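# Optimal Conditioning of Output Feedback Learning Control with Damped Observer Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well conditioned the value iteration equation in the output feedback linear quadratic regulation (LQR) method of K. Xie et al. (2025) can be made. That method reproduces the observer error by an autonomous generator of order $n$, whose poles, realization, and initial state are chosen by the designer. We prove that, if the poles have damping ratio at least a fixed $\zeta\in(0,1]$, then the data matrix has condition number at least

$$\exp\Big[\Big(\sqrt{\tfrac{2\pi}{3}\arcsin\zeta}-o(1)\Big)n^{3/2}\Big]$$

for every plant, input, realization, and record length. A graded pole placement and a plant-dependent periodic input attain this exponent. The construction applies to single-input single-output plants that start at rest and satisfy a mild bound on their Sylvester matrices. We also find, to leading order on a logarithmic scale, the shortest record that permits each larger exponent. The policy iteration matrix obeys the lower bound with half the exponent. The obstruction lies in the block on which the model-free stability criterion is evaluated. All bounds concern the unweighted regression, not the sensitivity of the learned gain.

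## 1. Introduction

Adaptive dynamic programming computes optimal controllers of unknown linear systems by fitting quadratic forms to measured trajectories (Jiang & Jiang, 2012). When the state is not measured, it can be replaced by delayed inputs and outputs (Lewis & Vamvoudakis, 2011) or by filtered ones (Rizvi & Lin, 2019). Filtering leaves a decaying observer error in the learning equation.

K. Xie et al. (2025) removed this error by adding to the filters an autonomous generator that has the observer poles. Their value iteration (VI) and policy iteration (PI) equations are then exact from the first sample, and they are uniquely solvable under a rank condition. The generator also provides the block on which their stability criterion is tested. A related auxiliary signal appears in Bosso et al. (2025).

Later work has examined whether such rank conditions can hold. Rank deficiency for plants with several outputs was analyzed by J. Xie et al. (2025) and Chen et al. (2026). Methods that avoid all or part of the quadratic regression were given by J. Xie et al. (2025) and Wu et al. (2026). A quantitative question remains even for one output: how far from rank deficiency can the best generator and the best experiment place the data?

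The closest results concern Vandermonde and Krylov matrices (Gautschi, 1975; Beckermann, 2000; Pan, 2016). For a symmetric generator and $T$ samples, the singular value estimates of Beckermann & Townsend (2017) give a condition number $\exp(\Omega(n^2/\log T))$. This bound disappears as $T$ grows, and it does not cover arbitrary realizations. Indeed, with unconstrained real nodes, free column scaling, and unlimited rows, a Vandermonde matrix can have condition number arbitrarily close to one. A bound valid for all $T$ must use the fact that the nodes are the pairwise products of $n$ poles. Such nodes also occur in dynamical phase retrieval (Beinert & Hasannasab, 2021), but to our knowledge the optimum below has not been determined.

For poles with damping ratio at least a fixed $\zeta>0$, this paper makes three contributions.

1) We prove the lower bound stated in the abstract. It holds for every realization and every record length. For positive real poles, its exponent is $(\pi/\sqrt3)\,n^{3/2}$.

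2) We show that the constant is optimal for the full VI matrix, on a class of single-input single-output plants at rest. The same arguments give the leading-order trade-off between conditioning and record length.

3) We derive a lower bound for PI, a stronger bound for short records, and a precision requirement for the stability criterion.

Exponential clustering of nodes goes back to Newman (1964), and tapered clustering is studied by Trefethen et al. (2021). Our energy estimate uses a standard argument of potential theory (Saff & Totik, 1997). The new ingredients are an inequality in which the realization cancels and the solution of the extremal problem to which it leads.

Section 2 formulates the problem. Section 3 proves the lower bound and gives the matching design. Section 4 treats short records and the stability criterion. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries and Problem Formulation

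### 2.1. Notation

The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. For a sequence $f$, put $\|f\|_T^2=\sum_{k=0}^{T-1}|f(k)|^2$, and write $\|f\|_{\ell^2}$ when the sum is infinite. For $l,l'\in\mathbb C^n$, let $l\odot l'=(ll'^{\top}+l'l^{\top})/2$. Then $\|l\odot l'\|_F\le|l||l'|$, with equality if $l=l'$.

The condition number of a linear map is the ratio of its largest and smallest gains. It is infinite if the map is not injective. These gains do not change when a real map is extended to complex arguments. Symmetric matrices carry the Frobenius norm. Using half-vectorization instead changes a condition number by a factor of at most $\sqrt2$.

On the unit disc and the right half-plane, respectively, define

$$\rho(\mu,\mu')=\frac{|\mu-\mu'|}{|1-\bar\mu\mu'|},\qquad g(w,w')=\log\frac{|\bar w+w'|}{|w-w'|}.$$

A direct calculation and the Schwarz–Pick lemma give

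$$\rho(e^{-w},e^{-w'})=\left|\frac{\sinh((w-w')/2)}{\sinh((\bar w+w')/2)}\right|\le e^{-g(w,w')}.\tag{1}$$

The imaginary unit is $\imath$. Asymptotic notation refers to $n\to\infty$. Its constants may depend on $\zeta$ and on other fixed parameters.

### 2.2. Plant and Preliminaries

Consider the plant

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(k)\in\mathbb R^n.$$

In K. Xie et al. (2025), the designer selects a monic Schur polynomial $\Lambda$ of degree $n$. Each scalar input and output drives a companion filter with characteristic polynomial $\Lambda$, started at zero. The filters are supplemented by the *generator*

$$\xi(k+1)=F\xi(k),\qquad F\in\mathbb R^{n\times n},\qquad \det(zI-F)=\Lambda(z).$$

There, $\xi$ and $F$ are denoted by $\eta_\varepsilon$ and $\mathcal A_\varepsilon$. Let $\eta$ collect the filter states and $\xi$. Each VI step solves a linear equation for a symmetric matrix $\Theta$, with coefficient map

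$$(\Pi\Theta)(k)=\begin{bmatrix}\eta(k)\\u(k)\end{bmatrix}^{\top}\Theta\begin{bmatrix}\eta(k)\\u(k)\end{bmatrix},\qquad 0\le k<T.$$

The rank condition of that paper says that $\Pi$ is injective. Let $\kappa_{\rm VI}$ be the condition number of $\Pi$, and let $\kappa_{\rm PI}$ be that of the PI coefficient map at any iteration.

For $\gamma\ge0$ and symmetric $X\in\mathbb R^{n\times n}$, define

$$(\Phi_\gamma X)(k)=\xi(k)^\top X\xi(k)-\gamma\,\xi(k+1)^\top X\xi(k+1),\qquad 0\le k<T,$$

and let $\kappa_\gamma$ be the condition number of $\Phi_\gamma$. Restricting the unknown to its generator block turns the VI map into $\Phi_0$ and the PI map into $\Phi_1$. Hence, for every plant and input,

$$\kappa_{\rm VI}\ge\kappa_0,\qquad \kappa_{\rm PI}\ge\kappa_1.\tag{2}$$

We need two facts about exponential sums. The first is classical.

**Lemma 1.** *Let $\mu_1,\dots,\mu_N$ be distinct points of the open unit disc.*

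*(a) The $\ell^2$ distance from $(\mu_a^k)_{k\ge0}$ to the span of the other $N-1$ sequences is*
$$(1-|\mu_a|^2)^{-1/2}\prod_{b\ne a}\rho(\mu_a,\mu_b).$$

*(b) If $T\ge4N$ and all $|\mu_a|\le e^{-4N/T}$, then every $f(k)=\sum_a f_a\mu_a^k$ satisfies $\|f\|_{\ell^2}\le\sqrt2\,\|f\|_T$.*

*Proof.* By Cauchy's determinant formula, the Gram determinant is

$$\prod_a(1-|\mu_a|^2)^{-1}\prod_{a<b}\rho(\mu_a,\mu_b)^2.$$

The squared distance is a ratio of two such determinants, which gives (a).

For (b), write $\hat f(z)=\sum_k f(k)z^k=p(z)/\prod_a(1-\mu_az)$, where $\deg p<N$. Put

$$\mathcal B(z)=\prod_a\frac{z-\bar\mu_a}{1-\mu_az}.$$

The function $\hat f/\mathcal B$ is analytic in $|z|\ge1$, including infinity, and has the modulus of $\hat f$ on $|z|=1$. Its mean square on the circle of radius $R=e^{2N/T}\le e^{1/2}$ is therefore at most $\|f\|_{\ell^2}^2$. On this circle each factor of $\mathcal B$ has modulus at most

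$$\frac{R-|\mu_a|}{1-|\mu_a|R}\le\frac{R-R^{-2}}{1-R^{-1}}=R+1+R^{-1}<\sqrt{11}.$$

Thus $\sum_k|f(k)|^2R^{2k}\le11^N\|f\|_{\ell^2}^2$. The samples $k\ge T$ carry at most a fraction $(11e^{-4})^N<1/2$ of $\|f\|_{\ell^2}^2$. ∎

### 2.3. Problem Formulation

For $0<\zeta\le1$, define the convex cone

$$\Sigma_\zeta=\{s\ne0:\operatorname{Re}s\ge\zeta|s|\},$$

whose half-angle is $\alpha=\arccos\zeta$. A generator is *$\zeta$-damped* if each nonzero pole equals $e^{-s}$ for some $s\in\Sigma_\zeta$. This is the usual damping-ratio specification. It allows arbitrarily slow poles, and $\zeta=1$ means that all poles lie in $[0,1)$.

**Problem 1.** *Fix $\zeta$. Find the leading term of the smallest possible $\log\kappa_{\rm VI}$ over all plants, $\zeta$-damped generators, initial states, inputs, and record lengths. Determine also how long the record must be to reach a prescribed value.*

The answer is expressed through

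$$c_\zeta=\pi\arcsin\zeta,\qquad E_\zeta=\sqrt{\tfrac23c_\zeta},\qquad \tau_\zeta(E)=\int_0^1\frac{c_\zeta x\,dx}{\sqrt{E^2-\frac23c_\zeta x^3}}\quad(E\ge E_\zeta).$$

The integral is finite also at $E=E_\zeta$.

## 3. Main Results

We first bound the condition number in terms of the poles alone. We then minimize this bound and construct an experiment that attains the minimum.

### 3.1. A Bound Independent of the Realization

For poles ordered by $|\lambda_1|\ge\dots\ge|\lambda_n|>0$ and for $2\le i\le n$, define

$$W_i=\prod_{b=2}^n\frac{\rho(\lambda_1^2,\lambda_1\lambda_b)}{\rho(\lambda_i\lambda_1,\lambda_i\lambda_b)}\;\prod_{\substack{b\le a\\ a,b\notin\{1,i\}}}\frac1{\rho(\lambda_i\lambda_1,\lambda_a\lambda_b)}.\tag{3}$$

Every factor in (3) is at least one. For the first product, apply the Schwarz–Pick lemma to $z\mapsto(\lambda_i/\lambda_1)z$. The first product is large when the decay rates are widely spread, and the second is large when they are crowded.

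**Lemma 2.** *Suppose that $T\ge4n$ and that the poles are distinct, nonzero, and of modulus at most $e^{-4n/T}$. If $\kappa_\gamma<\infty$, then the products $\lambda_a\lambda_b$, $b\le a$, are distinct and $W_i\le4\kappa_\gamma^2$ for all $i\ge2$. If $\gamma=0$, then $W_i\le4\kappa_0$.*

*Proof.* Let $\sigma_-$ and $\sigma_+$ be the extreme gains of $\Phi_\gamma$, and let $l_a$ be left eigenvectors of $F$. Injectivity forces $l_a^\top\xi(0)\ne0$, so we may normalize them by $l_a^\top\xi(k)=\lambda_a^k$. The matrices $l_a\odot l_b$, $b\le a$, form a basis of the complex symmetric matrices, and

$$\Phi_\gamma(l_a\odot l_b)(k)=(1-\gamma\lambda_a\lambda_b)(\lambda_a\lambda_b)^k.$$

Hence the products are distinct and no factor $1-\gamma\lambda_a\lambda_b$ vanishes.

Let $r_a$ be the dual basis, so that $r_a^\top l_b=\delta_{ab}$. Put

$$D_a=\frac{|1-\gamma\lambda_1\lambda_a|}{(1-|\lambda_1\lambda_a|^2)^{1/2}},\qquad R_a=\prod_{b\ne a}\rho(\lambda_1\lambda_a,\lambda_1\lambda_b),\qquad \omega=\max_{|l|=1}\|\Phi_\gamma(l\odot l_1)\|_T.$$

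The sequence $\Phi_\gamma(l\odot l_1)$ has the $n$ nodes $\lambda_1\lambda_a$, with coefficients $(r_a^\top l)(1-\gamma\lambda_1\lambda_a)$. Applying both parts of Lemma 1 and maximizing over $l$ gives

$$|r_a|D_aR_a\le\sqrt2\,\omega,\qquad 1\le a\le n.\tag{4}$$

Now choose $X$ with coefficient one on $l_i\odot l_1$. Choose its other coefficients to minimize the $\ell^2$ norm of its image, extended to all $k\ge0$. Since $r_i^\top Xr_1=1/2$, we have $\|X\|_F\ge(2|r_i||r_1|)^{-1}$.

Apply Lemma 1(a) to this image. Split the pairs other than $\{1,i\}$ into those containing $1$, those containing $i$, and the rest. By (3), the resulting product of distances is $R_iR_1/W_i$. Together with (4), this gives

$$\sigma_-\le\frac{2|r_i||r_1|D_iR_iR_1}{W_i}\le\frac{4\omega^2}{D_1W_i}.\tag{5}$$

For any $\gamma$, we have $\omega\le\sigma_+|l_1|$ and $\sigma_-|l_1|^2\le D_1$. Then (5) gives $W_i\le4\kappa_\gamma^2$.

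For $\gamma=0$ and $|l|=1$, the Cauchy–Schwarz inequality gives

$$\|\Phi_0(l\odot l_1)\|_T^2\le\|\Phi_0(l\odot l)\|_T\,\|\Phi_0(l_1\odot l_1)\|_T\le\sigma_+D_1.$$

Then (5) gives $W_i\le4\kappa_0$. ∎

The next lemma removes the extra hypotheses of Lemma 2. Call each of the intervals $[1,\infty)$ and $[e^{-\nu},e^{1-\nu})$, $\nu=1,2,\dots$, a *window*.

**Lemma 3.** *Let $n\ge7$, and let a $\zeta$-damped generator have $\kappa:=\min\{\kappa_0,\kappa_1^2\}<\infty$. There are $s_1,\dots,s_n\in\Sigma_\zeta$ with real parts $4n/T\le\epsilon_1\le\dots\le\epsilon_n$ such that, for $\lambda_a=e^{-s_a}$:*

*(a) $W_i\le e^{17n}\kappa$ for all $i\ge2$.*

*(b) If $\epsilon_i$ and $\epsilon_a$ lie in the same window and $b\le a$, then $\rho(\lambda_i\lambda_1,\lambda_a\lambda_b)\le e^{-c_0}$, where $c_0>0$ depends only on $\zeta$.*

*(c) If $\epsilon_1\le1$, then for all $i\ge2$,*

$$\log W_i\ge\sum_{b=2}^i\log\frac{\epsilon_i}{\epsilon_b}+\sum_{\substack{b\le a\\a,b\notin\{1,i\}}}g(s_i+s_1,s_a+s_b)-n\log\frac{2e}{\zeta}.\tag{6}$$

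*Proof.* Injectivity gives $T\ge n(n+1)/2\ge4n$. In a real Schur form of $F$, shrink the diagonal blocks slightly and replace zero blocks by small positive numbers. This makes the poles distinct and nonzero while keeping them $\zeta$-damped. By continuity, it can be done so that $\kappa$ at most doubles.

Next replace $F$ by $rF$ and $\gamma$ by $\gamma/r^2$, where $r=e^{-4n/T}$. This adds $4n/T$ to each exponent $s_a$, which stays in $\Sigma_\zeta$. It multiplies row $k$ of $\Phi_\gamma$ by $r^{2k}\in[e^{-8n},1]$. Lemma 2 now gives $W_i\le8e^{16n}\kappa$, proving (a).

For (b), in the window $[1,\infty)$ both nodes have modulus at most $1/e$, so their distance $\rho$ is bounded away from one. In a window $[x,ex)$, the points $w=s_i+s_1$ and $w'=s_a+s_b$ belong to $\Sigma_\zeta$ and have real parts in $[x,2ex]$. Therefore

$$e^{-2g(w,w')}=1-\frac{4\operatorname{Re}w\operatorname{Re}w'}{|\bar w+w'|^2}\le1-\frac{\zeta^2}{4e^2},$$

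and (1) applies.

For (c), use $|1-e^{-w}|\le|w|$ for $\operatorname{Re}w\ge0$. Factor $b$ of the first product in (3) equals

$$\frac{|\lambda_1|}{|\lambda_i|}\cdot\frac{\big|1-|\lambda_i|^2\bar\lambda_1\lambda_b\big|}{\big|1-|\lambda_1|^2\bar\lambda_1\lambda_b\big|}\ge\frac{2e^{-\epsilon_1}\sinh\epsilon_i}{2\epsilon_1+|s_1|+|s_b|}\ge\frac{\zeta}{2e}\,\frac{\epsilon_i}{\epsilon_b}.$$

Use this for $b\le i$, discard the factors with $b>i$, and apply (1) to the second product. ∎

### 3.2. The Lower Bound

In logarithmic coordinates, $g(e^{t+\imath\theta},e^{t'+\imath\theta'})=G(t-t',\theta,\theta')$, where, for $t\neq0$,

$$\begin{aligned}G(t,\theta,\theta')&=\frac12\log\frac{\cosh t+\cos(\theta+\theta')}{\cosh t-\cos(\theta-\theta')}\\&=\sum_{k\ge1}\frac{2e^{-k|t|}}k\sin\!\big(k(\tfrac\pi2-\theta)\big)\sin\!\big(k(\tfrac\pi2-\theta')\big).\end{aligned}\tag{7}$$

The series follows by expanding $\log|1-e^{-|t|+\imath\psi}|$. The first form shows that $G$ decreases in $|t|$ and that $0\le G\le\log\coth(|t|/2)$.

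Recall that $\sum_k k^{-2}\cos k\psi=(\pi-\psi)^2/4-\pi^2/12$ on $[0,2\pi]$. Termwise integration therefore gives

$$\int_{\mathbb R}G(t,\theta,\theta')\,dt=\tfrac12\big[(\pi-|\theta-\theta'|)^2-(\theta+\theta')^2\big].$$

In particular,

$$\frac12\int_{\mathbb R}\big[G(t,\theta,\alpha)+G(t,\theta,-\alpha)\big]dt=c_\zeta\qquad(|\theta|\le\alpha).\tag{8}$$

Define the regularized kernel

$$\tilde g(e^{t+\imath\theta},e^{t'+\imath\theta'})=G(|t-t'|+1/n,\theta,\theta').$$

It satisfies $0\le\tilde g\le\min\{g,\log(2n+1)\}$. By (7), it is $2n$-Lipschitz in each of $t,t',\theta,\theta'$. It is also positive semidefinite, since every kernel $e^{-k|t-t'|}$ is.

**Lemma 4.** *Let $w_1,\dots,w_q\in\Sigma_\zeta$ have log-moduli in an interval of length $\Delta$. Then some $i$ satisfies*

$$\sum_{a\ne i}\tilde g(w_i,w_a)\ge\frac{(c_\zeta-o(1))\,q}{\Delta+2\log n}-\log(2n+1),$$

*where $o(1)$ depends only on $n$ and $\zeta$.*

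*Proof.* Extend the interval by $\log n$ at both ends. Over the extended interval, place the measure $dt/2$ on each of the rays $e^{t\pm\imath\alpha}$, and call the sum $\nu$.

By (8), the $\tilde g$-potential of $\nu$ is at most $c_\zeta$ on $\Sigma_\zeta$. Its energy is therefore at most $c_\zeta(\Delta+2\log n)$. At each $w_a$, the potential includes the part of (8) with $1/n\le|t|\le\log n$, so it is at least $c_\zeta-o(1)$. The Cauchy–Schwarz inequality for $\tilde g$ gives

$$q^2(c_\zeta-o(1))^2\le c_\zeta(\Delta+2\log n)\sum_{i,a}\tilde g(w_i,w_a).$$

Take the largest row sum and remove its diagonal term. ∎

**Theorem 1.** *Fix $\zeta\in(0,1]$ and $E>0$. Consider $\zeta$-damped generators with orders $n\to\infty$ and arbitrary realizations, initial states, and record lengths. If*

$$\log\min\{\kappa_0,\kappa_1^2\}\le(E+o(1))\,n^{3/2},$$

*then*

$$E\ge E_\zeta\qquad\text{and}\qquad\log T\ge(\tau_\zeta(E)-o(1))\sqrt n.$$

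*In particular, uniformly over all plants and all experiments with $\zeta$-damped generators,*

$$\log\kappa_{\rm VI}\ge\log\kappa_0\ge(E_\zeta-o(1))\,n^{3/2},\qquad \log\kappa_{\rm PI}\ge(\tfrac12E_\zeta-o(1))\,n^{3/2}.$$

*Proof.* Take the exponents given by Lemma 3 and put $t_a=\log\epsilon_a$. Then $\log W_i\le(E+o(1))n^{3/2}$ for every $i\ge2$.

*Step 1: the rates are spread out.* If a window contains $N\ge3$ rates, Lemma 3(b) gives $\log W_i\ge c_0(N-2)^2/2$ for an index $i\ne1$ in that window. Thus each window contains $O(n^{3/4})$ rates.

Put $q=\lfloor n^{4/5}\rfloor$. For large $n$, it follows that $\epsilon_{n-q+1}<1$, so (6) applies. It also follows that, for some constant $c_1>0$,

$$t_{a+q-1}-t_a\ge c_1n^{1/20}\qquad(1\le a\le n-q+1).\tag{9}$$

Let $K=\lfloor n/q\rfloor-3$, and define the blocks

$$I_k=\{(k+1)q+2,\dots,(k+2)q+1\},\qquad \Delta_k=t_{\max I_k}-t_{\min I_k},\qquad 1\le k\le K.$$

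All rates in these blocks lie in $[4n/T,1)$. Hence

$$\sum_{k=1}^K\Delta_k\le\log T.\tag{10}$$

*Step 2: one inequality for each block.* The log-moduli of the $s_a$, $a\in I_k$, lie in an interval of length $\Delta_k+\log(1/\zeta)$. By (9), $\log n=o(\Delta_k)$. Lemma 4 gives $i\in I_k$ with

$$\sum_{a\in I_k\setminus\{i\}}\tilde g(s_i,s_a)\ge(c_\zeta-o(1))\frac q{\Delta_k}-\log(2n+1).$$

Let $a\in I_k\setminus\{i\}$ and $2\le b\le kq+1$. By (9), both $|s_b/s_a|$ and $|s_1/s_i|$ are at most $\zeta^{-1}\exp(-c_1n^{1/20})$. The Lipschitz property of $\tilde g$ gives, for large $n$,

$$g(s_i+s_1,s_a+s_b)\ge\tilde g(s_i,s_a)-n^{-2}.$$

There are $kq$ such indices $b$. The second sum in (6) is therefore at least $(c_\zeta-o(1))kq^2/\Delta_k-O(n\log n)$.

For each $l<k$, at least $lq$ indices $b\ge2$ precede $I_l$. The first sum in (6) is therefore at least $\sum_{l<k}lq\Delta_l$.

Fix $E'>E$ and $0<c'<c_\zeta$. For large $n$, we have proved

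$$z_k:=E'n^{3/2}-\sum_{l<k}lq\Delta_l\ \ge\ \frac{c'kq^2}{\Delta_k}>0,\qquad 1\le k\le K.\tag{11}$$

*Step 3: summation.* Put $p_k=c'k^2q^3$. For $k<K$, (11) gives

$$0<z_{k+1}=z_k-kq\Delta_k\le z_k-p_k/z_k.$$

First, $z_{k+1}^2\le z_kz_{k+1}\le z_k^2-p_k$. Since $p_k$ increases with $k$, this implies $z_k^2\ge(K-k)p_k$. Squaring the displayed inequality then gives

$$z_{k+1}^2\le z_k^2-2p_k+\frac{p_k}{K-k}.$$

The last terms sum to $O(K^2q^3\log K)=o(n^3)$. With $x_k=kq/n$, we obtain, uniformly in $k\le K$,

$$0<z_k^2\le n^3\big(E'^2-\tfrac23c'x_k^3+o(1)\big).\tag{12}$$

Since $x_K\to1$, we get $E'^2\ge\frac23c'$. Letting $E'\downarrow E$ and $c'\uparrow c_\zeta$ proves $E\ge E_\zeta$.

Now keep $E'$ and $c'$ fixed again. By (10)–(12),

$$\frac{\log T}{\sqrt n}\ge\sum_{k=1}^K\frac qn\cdot\frac{c'x_k}{\sqrt{E'^2-\frac23c'x_k^3+o(1)}}.$$

The denominators stay away from zero, so the sum converges to the corresponding integral over $[0,1]$. As $E'\downarrow E$ and $c'\uparrow c_\zeta$, that integral increases to $\tau_\zeta(E)$.

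If either uniform bound failed, (2) would give a sequence satisfying the hypothesis with some $E<E_\zeta$, which is impossible. ∎

### 3.3. Optimal Generator and Experiment Design

Near equality in (11) prescribes the spacing of the rates, and Lemma 4 suggests placing the exponents on the boundary of $\Sigma_\zeta$. In the next lemma, pairs are unordered and may have equal entries.

**Lemma 5.** *Fix $E>E_\zeta$ and $\delta>0$. For large $n$, there is a conjugation-invariant set $\{s_1,\dots,s_n\}\subset\Sigma_\zeta$ with $|s_a|\le2n^{-2}$ such that:*

*(a) $\epsilon:=\min_a\operatorname{Re}s_a$ satisfies $\log(1/\epsilon)\le(\tau_\zeta(E)+\delta+o(1))\sqrt n$.*

*(b) $\rho(e^{-s_a},e^{-s_b})\ge n^{-7}$ for $a\ne b$.*

*(c) For every pair $\{i,j\}$,*
$$\prod_{\{a,b\}\ne\{i,j\}}\rho(e^{-s_i-s_j},e^{-s_a-s_b})\ge\exp\big(-(E+\delta)n^{3/2}\big).$$

*Proof.* Define

$$\beta(x)=\sqrt{E^2-\tfrac23c_\zeta x^3},\qquad \phi(x)=\delta x+\int_0^x\frac{c_\zeta v}{\beta(v)}\,dv,$$

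$$t_a=\sqrt n\,\big(\phi(a/n)-\phi(1)\big)-2\log n.$$

The function $\phi$ is smooth on $[0,1]$, with $\phi'\ge\delta$ and $\phi(1)=\tau_\zeta(E)+\delta$.

If $\zeta=1$, take $s_a>0$ with $\log s_a\in[t_a,t_a+1/n]$. If $\zeta<1$, take $s_{a-1},s_a=re^{\pm\imath\alpha}$ with $\log r\in[t_a,t_a+1/n]$ for each even $a$. When $n$ is odd, choose $s_n$ as in the real case. Any such choice satisfies (a).

We select the radii in increasing order so that, whenever $\{a,b\}$ and $\{i,j\}$ have no common index,

$$|s_a+s_b-s_i-s_j|\ge n^{-6}\max\{|s_a|,|s_b|,|s_i|,|s_j|\}.\tag{13}$$

Suppose the next radius $r$ is to be chosen in $[e^t,e^{t+1/n}]$. At most $n^4$ constraints involve $r$ and earlier radii. In each, the coefficient of $r$ is a nonzero integer or a nontrivial integer combination of $e^{\imath\alpha}$ and $e^{-\imath\alpha}$ with $0<\alpha<\pi/2$. Its modulus is thus bounded below by a positive constant. Each constraint excludes a set of length $O(n^{-6}e^t)$, while the interval has length at least $e^t/n$. An admissible radius exists for large $n$.

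Applying (13) to $\{a,a\}$ and $\{b,b\}$ gives

$$|s_a-s_b|\ge\tfrac12n^{-6}\max\{|s_a|,|s_b|\}.\tag{14}$$

For $|w|,|w'|=O(n^{-2})$, the identity in (1) gives $-\log\rho(e^{-w},e^{-w'})=g(w,w')+O(n^{-4})$. This proves (b), and it reduces (c) to a bound on

$$U=\sum_{\{a,b\}\ne\{i,j\}}g(w,s_a+s_b),\qquad w=s_i+s_j,\quad j\le i.$$

Put $x=i/n$ and note that $\zeta|s_i|\le|w|\le2|s_i|$.

First consider pairs that share an index with $\{i,j\}$. By (14), a pair $\{a,j\}$ contributes $O(\log n)$, and a pair $\{i,b\}$ contributes at most $\max\{t_i-t_b,0\}+O(\log n)$. Their total is at most

$$\sum_{b\le i}(t_i-t_b)+O(n\log n)\le n^{3/2}\int_0^xv\,\phi'(v)\,dv+O(n\log n).$$

For the remaining pairs, take $b\le a$ and put

$$J=\{a:n^{-10}\le|s_a/s_i|\le n^{10}\}.$$

This set consists of $O(\sqrt n\log n)$ consecutive indices. There are three cases.

- If $a\notin J$, the bound $G\le\log\coth(|t|/2)$ shows that the pair contributes $O(n^{-10})$.
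- If $a,b\in J$, then (13) shows that the pair contributes $O(\log n)$. These pairs contribute $O(n\log^3n)$ in total.
- If $a\in J$ and $b$ precedes $J$, then (13) gives $g(w,s_a+s_b)=g(w,s_a)+O(n^{-4})$, and both values are $O(\log n)$.

In the last case, fix $b$ and sum over $a$. On each ray, $g(w,\cdot)$ decreases as the log-modulus moves away from $\log|w|$. Apart from the nearest point on each side, the sum is at most the integral along the ray divided by the smallest logarithmic spacing.

This spacing is at least $(1-o(1))\phi'(x)/\sqrt n$ when $\zeta=1$. It is twice as large on each of the two rays when $\zeta<1$. The excepted points, and the possible extra real exponent, contribute $O(\log n)$. By (8), the sum is at most $(c_\zeta/\phi'(x)+o(1))\sqrt n$.

There are at most $xn$ choices of $b$. Since $\beta'=-c_\zeta x^2/\beta$, we conclude that, uniformly in $i$ and $j$,

$$\frac U{n^{3/2}}\le\frac{c_\zeta x}{\phi'(x)}+\int_0^xv\,\phi'(v)\,dv+o(1)\le\beta(x)+\big(E-\beta(x)\big)+\frac\delta2+o(1).$$

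This proves (c). ∎

Consider now a minimal single-input single-output plant with transfer function $\mathsf b(z)/\mathsf a(z)$, where $\mathsf a$ is monic of degree $n$. Its Sylvester matrix $S_0\in\mathbb R^{2n\times2n}$ has as rows the coefficient vectors of $z^l\mathsf a$ and $z^l\mathsf b$, $0\le l<n$. It is invertible because $\mathsf a$ and $\mathsf b$ are coprime.

**Theorem 2.** *Fix $\zeta\in(0,1]$ and $E\ge E_\zeta$. For each $n$, take a minimal single-input single-output plant of order $n$ with $x(0)=0$, and suppose that*

$$\log\max\{\|S_0\|,\|S_0^{-1}\|\}=o(n^{3/2}).\tag{15}$$

*There are $\zeta$-damped generators and record lengths, independent of the plants, and periodic inputs, depending on the plants, such that*

$$\log\kappa_{\rm VI}\le(E+o(1))\,n^{3/2},\qquad\log T\le(\tau_\zeta(E)+o(1))\sqrt n.$$

*Proof.* First let $E>E_\zeta$, fix $\delta>0$, and take the exponents of Lemma 5.

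*Step 1: the experiment.* List all binary words of length $2n+1$ that contain at most two ones, starting with the zero word. Their concatenation has length $P=O(n^3)$. Let $v(k)$ repeat it periodically for $k\ge0$, and set $v(k)=0$ for $k<0$. Put

$$V(k)=(v(k),\dots,v(k+2n))^\top.$$

Take the poles $\lambda_a=e^{-s_a/P}$. Realize them by scalar blocks and scaled rotations, with $\xi(k)=Q(\lambda_1^k,\dots,\lambda_n^k)^\top$ for a unitary matrix $Q$. Set $N=\lceil n^2/\epsilon\rceil$ and $T=P(N+1)$. Then

$$\log T\le(\tau_\zeta(E)+\delta+o(1))\sqrt n.$$

With $z$ acting as the forward shift, apply $u=\mathsf a(z)\Lambda(z)v$. The response from rest is $y=\mathsf b(z)\Lambda(z)v$. The two filter states have the entries $z^l\mathsf a(z)v$ and $z^l\mathsf b(z)v$, $0\le l<n$. These vanish at $k=0$ because $V(0)=0$.

The vector of filter states and input therefore equals $SV(k)$, where

$$S=\begin{bmatrix}S_0&0\\ d^\top&1\end{bmatrix},\qquad|d|\le2^n\|S_0\|.$$

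The bound on $d$ holds because the absolute coefficients of $\Lambda$ sum to at most $2^n$. By (15), passing to the coordinates $(V,\xi)$ changes $\log\kappa_{\rm VI}$ by $o(n^{3/2})$. In these coordinates the regression is

$$h(k)=V(k)^\top YV(k)+2V(k)^\top Z\xi(k)+\xi(k)^\top X\xi(k).$$

Its largest gain is at most $(3n+1)\sqrt T=e^{O(\sqrt n)}$. It remains to bound $X,Y,Z$ when $\|h\|_T\le1$.

*Step 2: recovery of coefficients.* Let $f(\ell)=\sum_\nu f_\nu\mu_\nu^\ell$ have at most $n^2$ nodes, all of modulus at most $e^{-\epsilon}$. Suppose each product $\prod_{\nu'\ne\nu}\rho(\mu_\nu,\mu_{\nu'})$ is at least $\varrho=e^{-O(n^{3/2})}$. Lemma 1(a) and a bound on the tail give

$$\varrho\max_\nu|f_\nu|\le\|f\|_N+\frac{n^2e^{-n^2}}{(1-e^{-2\epsilon})^{1/2}}\max_\nu|f_\nu|.$$

The last coefficient is $e^{-n^2+O(\sqrt n)}$. For large $n$, it follows that

$$\max_\nu|f_\nu|\le2\|f\|_N/\varrho.\tag{16}$$

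*Step 3: the three blocks.* At the times $k=P\ell$ we have $V(k)=0$. Thus $h(P\ell)$ is an exponential sum with nodes $e^{-s_a-s_b}$. Its coefficients are the entries of $Q^\top XQ$, doubled off the diagonal. Lemma 5(c) and (16) give

$$\|X\|_F\le M:=2n\exp\big((E+\delta)n^{3/2}\big).$$

Now fix $0\le k_0<P$ and put $V_0=V(k_0)$. Along $k=k_0+P\ell$, $0\le\ell\le N$, the sequence $h-\xi^\top X\xi$ has entries of modulus at most $1+nM$. Its first difference in $\ell$ has the nodes $e^{-s_a}$ and the coefficients

$$2(V_0^\top ZQ)_a\,\lambda_a^{k_0}(e^{-s_a}-1).$$

Here $|\lambda_a^{k_0}(e^{-s_a}-1)|\ge e^{-O(\sqrt n)}$. By Lemma 5(b), we may apply (16) with $\varrho=n^{-7n}$. This gives $|Z^\top V_0|\le Me^{O(n\log n)}$. The equation at $k_0$ then gives a bound of the same form for $|V_0^\top YV_0|$.

The vectors $V_0$ include every coordinate vector and every sum of two different coordinate vectors. Hence $\|Y\|_F$ and $\|Z\|_F$ are at most $Me^{O(n\log n)}$, and

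$$\log\kappa_{\rm VI}\le(E+\delta+o(1))\,n^{3/2}.$$

Finally, for any $E\ge E_\zeta$, apply this result to $E+\delta$. Since $\tau_\zeta$ is decreasing, letting $\delta$ tend to zero sufficiently slowly with $n$ proves the theorem. ∎

**Remark 1.** The delay plant $y(k)=u(k-n)$ satisfies (15), because its $S_0$ is a permutation matrix. Theorems 1 and 2 therefore solve Problem 1. By Cramer's rule and Hadamard's inequality, (15) also holds for all coprime $\mathsf a,\mathsf b$ with uniformly bounded integer coefficients. By continuity, Theorem 2 extends to sufficiently small initial states. Its input uses the plant, so it proves sharpness but is not a model-free experiment design.

**Remark 2.** Since $E_\zeta\to0$ as $\zeta\to0$, Theorem 2 shows that no lower bound of order $n^{3/2}$ holds for all Schur generators. Some restriction on the poles is necessary.

## 4. Record Length and Stability Criterion Analysis

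### 4.1. Short Records

Theorem 1 shows that the optimal exponent requires $\exp(\Omega(\sqrt n))$ samples. For records of polynomial length the loss is larger. The next bound extends the rate that follows from Beckermann & Townsend (2017) for symmetric generators.

**Proposition 1.** *There are $c_2,c_3>0$, depending only on $\zeta$, such that every $\zeta$-damped generator of order $n\ge7$ and every $T\ge2$ satisfy*

$$\log\min\{\kappa_{\rm VI},\kappa_{\rm PI}^2\}\ge c_2\frac{n^2}{\log T}-c_3n.$$

*Proof.* We may assume that the left side is finite and apply Lemma 3. The rates occupy at most $\log T$ windows. One window therefore contains at least $n/(2\log T)$ indices greater than $n/2$. Fix one of them as $i$, let $a$ range over the others, and let $2\le b\le n/2$. Lemma 3(b) gives

$$\log W_i\ge c_0\Big(\frac n{2\log T}-1\Big)\big(\lfloor n/2\rfloor-1\big).$$

The claim follows from Lemma 3(a) and (2). ∎

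### 4.2. The Model-Free Stability Criterion

The criterion of K. Xie et al. (2025) tests whether an $n\times n$ matrix $H$ is negative definite. This matrix is the generator block of the solution of an equation with coefficient map $\Pi$, plus terms that do not involve that block. Adding $\Phi_0(H'-H)$ to the right-hand side thus replaces $H$ by $H'$.

**Proposition 2.** *For every $\zeta$-damped generator, every $T$, and every $H<0$, there is a symmetric $H'$ with a positive eigenvalue such that*

$$\|\Phi_0(H'-H)\|_T\le\exp\big(-(E_\zeta-o(1))\,n^{3/2}\big)\,\|\Phi_0H\|_T,$$

*where $o(1)$ depends only on $n$ and $\zeta$.*

*Proof.* Replace $\xi$ by $(-H)^{1/2}\xi$. The poles are unchanged, and $H$ becomes $-I$. Since $|\xi^\top X\xi|\le\|X\|_F|\xi|^2$, the largest gain of $\Phi_0$ is now at most $\|\Phi_0I\|_T$. Hence some $X$ with $\|X\|_F=1$ satisfies $\|\Phi_0X\|_T\le\|\Phi_0I\|_T/\kappa_0$.

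After a change of sign if necessary, $X$ has an eigenvalue of at least $n^{-1/2}$. Then $H'=-I+2\sqrt n\,X$ has an eigenvalue of at least one. Theorem 1 bounds $\kappa_0$ in these coordinates as well. ∎

**Remark 3.** Proposition 2 applies to every passed test, whatever its margin. It does not show that the feedback gain is equally sensitive, because the gain formula does not use the generator block. Our bounds also do not cover general row weighting or preconditioning, or methods that avoid estimating this block.

## 5. Examples

### 5.1. Standard Damping Specifications

The substitution $v=x^3$ gives $\tau_\zeta(E_\zeta)=\frac12\mathrm B(\frac23,\frac12)E_\zeta\approx1.294\,E_\zeta$, where $\mathrm B$ is the beta function. The table lists the limiting values as $n\to\infty$.

| Damping ratio $\zeta$ | Least $n^{-3/2}\log\kappa_{\rm VI}$ | Least $n^{-1/2}\log T$ attaining it |
|---|---|---|
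| $1$ | $\pi/\sqrt3\approx1.81$ | $2.35$ |
| $1/\sqrt2$ | $\pi/\sqrt6\approx1.28$ | $1.66$ |
| $1/2$ | $\pi/3\approx1.05$ | $1.35$ |

### 5.2. The Aircraft Example

Lemma 2 is explicit and can be used at small orders. The aircraft example of K. Xie et al. (2025) has the poles $-0.93$, $-0.92$, and $-0.91$. Here $\lambda_1\lambda_3=0.8463$ and $\lambda_2^2=0.8464$, so

$$W_3\ge1/\rho(0.8463,0.8464)>2800.$$

The hypotheses of Lemma 2 hold for $T\ge166$. For all such records, $\kappa_{\rm VI}>700$ in every realization and for every input.

## 6. Conclusion

For observer poles with damping ratio at least a fixed $\zeta>0$, the smallest logarithmic condition number of the VI learning equation is asymptotic to $\sqrt{(2\pi/3)\arcsin\zeta}\;n^{3/2}$. Crowded decay rates make the products of poles hard to separate, while widely spread rates make the products of one fast pole with the slower ones nearly equal. The optimal design balances these two effects, and neither a change of realization nor a longer record improves its exponent. For PI we have proved the lower bound with half this constant, and the sharp constant is not determined here.
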